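\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\PR}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\lD}{\underline D}
\newcommand{\uD}{\overline D}

\title{Optimal Landmark Dimensions for Distance Approximations\\ in Worst-Case Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landmark embeddings estimate a graph distance from below by an $\ell_\infty$ norm and from above by a detour through a shared landmark. They are used on sparse networks, but their classical guarantees ignore sparsity. We study the worst case over graphs of bounded degree. Our main result is that, for every integer distortion $\alpha\ge1$, the optimal $\ell_\infty$ dimension is $n^{2/(\alpha+1)+o(1)}$. At every even distortion this improves on Matou\v{s}ek's 1996 embedding by a power of $n$. The matching hard instances are explicit, have maximum degree three, and do not depend on the Erd\H{o}s girth conjecture. The same formula holds at every real distortion for sparse vertex-transitive graphs, but not for all sparse graphs: their exponent jumps from $1$ to $2/3$ at distortion $2$, and from $1/2$ to $2/5$ at distortion $4$. For estimates from above, we show that the optimal number of landmarks per node is $n^{1/\lfloor(\alpha+3)/2\rfloor}$, up to logarithmic factors, for every real $\alpha\ge2$.
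\end{abstract}

\section{Introduction}

\subsection{Motivations}

A landmark embedding describes each node by its distances to a few reference sets. The idea goes back to \citet{Bourgain85}. For every integer $k$, it approximates all distances of an $n$-node graph within a factor $2k-1$ using about $n^{1/k}$ numbers per node \citep{Mat96,TZ05,Sarma10}.

\citet{LRD25,LRD26} asked whether sparse random graphs need fewer dimensions than worst-case graphs. They showed that dimension $n^{1/\alpha+o(1)}$ gives a lower estimate within a factor $\alpha$ for a random pair of nodes. They compared this with a worst-case baseline of $n^{2/(\alpha+1)}$, which is the classical bound read at the real value $k=(\alpha+1)/2$.

This comparison raises a question about the baseline itself. The classical embedding attains it only when $\alpha$ is an odd integer. Moreover, the graphs used to show tightness have polynomially large degrees, and for most $k$ their existence is only conjectured. The natural benchmark for a sparse random graph is the hardest \emph{sparse} graph, so we ask how many dimensions that graph needs.

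\subsection{Our Contributions}

\noindent\textbf{Theoretical Contributions.}
We prove that the worst-case $\ell_\infty$ dimension of bounded-degree graphs is $n^{2/(\alpha+1)+o(1)}$ at every integer distortion (Theorem~\ref{thm:lower}). The impossibility half holds at every real distortion, and it covers all embeddings into $\ell_\infty$, including learned ones. For estimates from above, we find the optimal exponent at every real distortion $\alpha\ge2$ (Theorem~\ref{thm:upper}).

Between the integers, homogeneity matters. If balls of equal radius have comparable sizes, then uniformly sampled landmarks attain the exponent $2/(\alpha+1)$ (Theorem~\ref{thm:uniform}). Without this assumption that exponent can be unattainable (Theorem~\ref{thm:plateau}). Table~\ref{tab} lists the first values.

\begin{table}[h]
\centering
\caption{Exponent of $n$ in the dimension. The last two rows are exact.}\label{tab}
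\smallskip
\begin{tabular}{lcccccc}
\toprule
Distortion $\alpha$ & $[1,2)$ & $2$ & $[3,4)$ & $4$ & $5$ & $6$\\
\midrule
Classical guarantee for all graphs & $1$ & $1$ & $1/2$ & $1/2$ & $1/3$ & $1/3$\\
Bounded degree, estimates from below & $1$ & $2/3$ & $1/2$ & $2/5$ & $1/3$ & $2/7$\\
Bounded degree, estimates from above & -- & $1/2$ & $1/3$ & $1/3$ & $1/4$ & $1/4$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Methodological Contributions.}
Our embedding modifies landmark sampling in two ways. Each landmark receives an offset that measures how slowly its neighborhood grows. In addition, nodes that border many slowly growing neighborhoods are sampled more often. The resulting bounds depend on the number of edges and require no degree assumption.

\subsection{Related Works}

\citet{Mat96} proved the general embedding theorem into $\ell_\infty$. He also showed, by counting subgraphs of dense graphs of large girth, that its exponent is optimal whenever the Erd\H{o}s girth conjecture holds; see also \citet{FGK20}. Bounded-degree expanders need dimension $n^{\Omega(1/\alpha)}$ in $\ell_\infty$ \citep{LMN05}, and in any normed space \citep{Naor17}. These bounds do not identify the constant in the exponent. \citet{AT25} treat distortions of order at least $\log n$.

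Sparsity is known to help distance \emph{oracles}. \citet{PR14} and \citet{PRT12} obtain constant query time and space about $m^{1+2/(\alpha+1)}$ for graphs with $m$ edges, at a family of distortions that includes the integers. \citet{AG11} give related labeling schemes with an additive error. These structures are not embeddings into a normed space, and the evidence for the optimality of the oracles rests on conjectures about set intersection.

The estimate from above is also called a hub labeling. On sparse graphs, exact hub labels can need $n^{1-o(1)}$ landmarks per node \citep{KUV19}, and \citet{KKR26} prove lower bounds for distortions below $2$. For integer distortion $\alpha$, \citet{KR26} prove that the total label size can be $\Omega(m^{1+4/(5(\alpha+1))})$, and $\Omega(m^{1+1/(\alpha+1)})$ under the girth conjecture. Theorem~\ref{thm:upper} gives the larger exponent $1+1/\lfloor(\alpha+3)/2\rfloor$ unconditionally and shows that it is optimal. We credit the ideas used in our proofs in Section~\ref{sec:ideas}.

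\medskip
\noindent\textbf{Notation.}
A graph $G=(V,E)$ to be embedded is connected, undirected and unweighted, with $n\ge3$ nodes, $m$ edges and shortest path distance $d$. It is \emph{subcubic} if all degrees are at most three. For real $r\ge0$, let $N_r(u)=\{v:d(u,v)\le r\}$ and $N^\circ_r(u)=\{v:d(u,v)<r\}$. We put $d(u,\varnothing)=\infty$. For $\nu:V\to[0,\infty)$ we write $\nu(A)=\sum_{y\in A}\nu(y)$, and we let $\vol(A)=\sum_{y\in A}\deg(y)$. A \emph{sample of intensity $\nu$} contains each node $y$ independently with probability $1-e^{-\nu(y)}$. Logarithms without a base are natural. The distortion and all other parameters declared fixed may enter the asymptotic notation, and w.h.p.\ means with probability $1-o(1)$.

\section{Landmark-Based Embeddings and Their Dimensions}

A set $S\subseteq V$ of landmarks, with offsets $h:V\to\R$, defines the coordinate
\[
f_{S,h}(u)=\min_{w\in S}\big(d(u,w)-h(w)\big),
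\]
where $f_{\varnothing,h}=0$. The usual landmark coordinates have $h=0$. Each $f_{S,h}$ is $1$-Lipschitz and takes one shortest path computation to evaluate. Conversely, every $1$-Lipschitz function $f$ equals $f_{V,-f}$.

If $\bx_u\in\R^D$ collects $D$ such coordinates, then $\underline d(u,v)=\|\bx_u-\bx_v\|_\infty$ is a lower bound on $d(u,v)$. We say that the embedding has \emph{distortion $\alpha$} if
\[
d(u,v)/\alpha\le \underline d(u,v)\le d(u,v)\qquad\text{for all }u,v\in V.
\]
Let $\lD_\alpha(G)$ be the least dimension of an embedding with distortion $\alpha$.

For an upper bound, each node $u$ stores a list $L(u)\subseteq V$ of landmarks with their distances from $u$, and
\[
\bar d(u,v)=\min_{z\in L(u)\cap L(v)}\big(d(u,z)+d(z,v)\big).
\]
The lists have \emph{distortion $\alpha$} if $\bar d(u,v)\le\alpha\,d(u,v)$ for all $u\ne v$. Let $\uD_\alpha(G)$ be the least possible value of $\max_u|L(u)|$ for such lists.

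We write $\lD_\alpha(n)$ and $\uD_\alpha(n)$ for the maxima of these quantities over subcubic graphs with at most $n$ nodes. Our results remain valid if ``subcubic'' is relaxed to ``with $n^{1+o(1)}$ edges''. Algorithm~\ref{alg} is our construction for $\underline d$. For even distortions one takes $J=1$, and step (III) is then empty.

\begin{algorithm}[h]
\caption{Landmark Algorithm With Offsets}\label{alg}
\KwIn{A graph $G$ and fixed integers $k,J\ge1$.}
\KwOut{An embedding that has distortion $2k+1-1/J$ w.h.p.}
$Q\gets m^{1/(kJ+k+J)}$ and $R\gets\lceil400\,Q^{J+1}\log n\rceil$\;
\For{each integer power $b$ of $1+\frac1{2J}$ in $\big[\frac1{2J(2k+1)},n\big]$}{
$h_i(w)\gets\max\{h\in[0,b]:\vol(N^\circ_{(2i+1)h}(w))\le Q^{i+1}\}$ for $w\in V$ and $0\le i<J$\;
$c(y)\gets|\{w: y\text{ has a neighbor in }N^\circ_{h_0(w)}(w)\}|$ for $y\in V$\;
$\mu(y)\gets\deg(y)+c(y)/Q$ for $y\in V$\;
\For{$R$ independent rounds}{
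(I) for $1\le j\le k$: sample $S$ with intensity $\mu/Q^{J+j(J+1)}$ and append $f_{S,0}$\;
(II) sample $S$ with constant intensity $Q^{-(J+1)}$ and append $f_{S,h_0}$\;
(III) for $1\le i<J$: sample $Z$ with intensity $\deg/Q^{J+i+1}$ and append $f_{S,h_i}$, where $S=\{w:h_i(w)>0,\ d(w,Z)\le(2i-1)h_i(w)\}$\;
}}
\end{algorithm}

\section{Lower and Upper Bound Distortions on General Graphs}

The following are the classical guarantees. Our proofs use only the first.

\begin{theorem}[\textbf{Lower Bound Distortion, \citet{Mat96}}]\label{thm:mat}
For every fixed integer $k\ge1$ and every graph $G$, we have $\lD_{2k-1}(G)=O(n^{1/k}\log n)$.
\end{theorem}

\begin{theorem}[\textbf{Upper Bound Distortion, \citet{TZ05}}]
For every fixed integer $k\ge1$ and every graph $G$, we have $\uD_{2k-1}(G)=O(n^{1/k}\log n)$.
\end{theorem}

Neither guarantee improves as the distortion moves through the interval $[2k-1,2k+1)$.

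\section{Lower and Upper Bound Distortions on Sparse Graphs}

\subsection{Main Results on Dimensions}

\begin{theorem}[\textbf{Lower Bound Distortion on Sparse Graphs}]\label{thm:lower}
For every fixed integer $\alpha\ge1$,
\[
\lD_\alpha(n)=n^{\frac2{\alpha+1}+o(1)}.
\]
More generally, the following hold.
\begin{itemize}
\item[(a)] For fixed integers $k,J\ge1$ and every graph $G$, Algorithm~\ref{alg} has distortion $2k+1-1/J$ w.h.p.\ and dimension $O\big(m^{(J+1)/(kJ+k+J)}\log^2n\big)$.
\item[(b)] For every fixed real $\alpha\ge1$, we have $\lD_\alpha(n)\ge n^{2/(\alpha+1)-o(1)}$.
\end{itemize}
\end{theorem}

The displayed formula follows from (b), together with (a) at $J=1$ when $\alpha$ is even and with Theorem~\ref{thm:mat} when $\alpha$ is odd.

\begin{theorem}[\textbf{Upper Bound Distortion on Sparse Graphs}]\label{thm:upper}
Fix a real $\alpha\ge2$ and let $k=\lfloor(\alpha+1)/2\rfloor$. Every graph satisfies
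\[
\uD_\alpha(G)=O\big(m^{1/(k+1)}\log n\big).
\]
Conversely, there are subcubic graphs with at most $n$ nodes on which all lists of distortion $\alpha$ have average size $\Omega(n^{1/(k+1)}/\log^3n)$. In particular, $\uD_\alpha(n)=n^{1/(k+1)+o(1)}$.
\end{theorem}

The next two results concern $\underline d$ between the integers.

\begin{theorem}[\textbf{Lower Bound Distortion Under Uniform Growth}]\label{thm:uniform}
Fix a real $\alpha\ge1$. Suppose that $G$ has maximum degree $\Delta$ and that $|N_r(u)|\le\Lambda|N_r(v)|$ for all $r,u,v$. Then uniformly sampled landmark sets without offsets attain distortion $\alpha$ w.h.p.\ in dimension
\[
O\big(\Lambda(\Delta n)^{2/(\alpha+1)}\log^2n\big).
\]
Conversely, there are Cayley graphs, for which $\Lambda=1$, with $\Delta=n^{o(1)}$ and $\lD_\alpha(G)\ge n^{2/(\alpha+1)-o(1)}$.
\end{theorem}

\begin{theorem}[\textbf{Plateaus of the Lower Bound Distortion}]\label{thm:plateau}
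For fixed $\alpha\in[1,2)$ we have $\lD_\alpha(n)=n^{1-o(1)}$. For fixed $\alpha\in[3,4)$ we have $\lD_\alpha(n)=n^{1/2+o(1)}$.
\end{theorem}

Thus the exponent jumps at $2$ and at $4$, and Theorem~\ref{thm:mat} does not extend to real $k$, even for subcubic graphs. There is no jump at an odd integer: as $J\to\infty$, the exponents in parts (a) and (b) of Theorem~\ref{thm:lower} both tend to $1/(k+1)$.

\subsection{Idea of Proofs and Supporting Results}\label{sec:ideas}

All our embeddings rely on the following standard calculation.

\begin{lemma}\label{lem:sample}
Let $\theta\ge1$, and let $A,B\subseteq V$ be disjoint with $\nu(A)\ge1/\theta$ and $\nu(B)\le4$. With probability at least $1-n^{-3}$, one of $\lceil400\,\theta\log n\rceil$ independent samples of intensity $\nu$ meets $A$ and misses $B$.
\end{lemma}
\begin{proof}
One sample succeeds with probability at least $(1-e^{-1/\theta})e^{-4}\ge e^{-4}/(2\theta)$, and $200e^{-4}>3$.
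\end{proof}

For example, a random cubic graph has diameter $(1+o(1))\log_2n$ w.h.p.\ \citep{BF82}. Taking $A=\{u\}$ and $B=N^\circ_{d(u,v)/\alpha}(v)$ shows that it has $\lD_\alpha(G)\le n^{1/\alpha+o(1)}$. Theorem~\ref{thm:lower}(b) therefore separates random graphs from worst-case graphs of the same degree, under the same all-pairs guarantee, for every $\alpha>1$.

\medskip
\noindent\textbf{Constructions.}
To separate $u$ from $v$ by $t$, \citet{Mat96} grows balls around them in steps of $t$, starting at radius zero. For even distortions we start at radius $t/2$. If one of the two initial balls is heavy, his argument gains half a step. If both are light, the offset of $u$ supplies one half of the separation and the ball around $v$ supplies the other. A competing landmark can interfere only through an edge that touches the ball around $v$, and the weights $\mu$ count these competitors. The division into light and heavy balls is inspired by \citet{PR14} and \citet{PRT12}.

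For $\bar d$, we combine the ball-intersection argument for distortion $2$ \citep{PR14,AGH11} with the cluster balancing and landmark hierarchy of \citet{TZ01,TZ05}. The gain comes from finding a first-level landmark that is within distance $d(u,v)$ of \emph{both} endpoints.

\medskip
\noindent\textbf{Hard instances.}
We put two expanders on the same nodes. The first defines the metric. A short walk in the second joins nodes that are far apart in the first, yet no Lipschitz function can separate many such pairs.

Fix $K\ge1$, let $q$ be a large power of two, and let $\Tr:\F_q\to\F_2$ be the trace. For $i\in\{0,1\}$, put
\[
\Gamma=\F_q^K,\qquad \phi(x)=(x,x^3,\dots,x^{2K-1}),\qquad X_i=\{x\in\F_q\setminus\{0\}:\Tr(x^{2K+1})=i\},
\]
and let $H_i$ be the Cayley graph of $\Gamma$ with generators $\phi(X_i)$. The vectors $\phi(x)$ are the parity-check columns of a BCH code, and splitting them by a trace is an idea of \citet{Alon94}. Quotients of the cube by codes were used for non-embeddability by \citet{KN06}. The next lemma records the standard properties of this construction.

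\begin{lemma}\label{lem:code}
For all sufficiently large $q$, the following hold with $\sigma=9K/\sqrt q$.
\begin{itemize}
\item[(i)] If $Y\subseteq\F_q\setminus\{0\}$ and $1\le|Y|\le2K$, then $\sum_{x\in Y}\phi(x)\ne0$.
\item[(ii)] Each $H_i$ has degree between $q/3$ and $q$. All nontrivial eigenvalues of its random walk operator have absolute value at most $\sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

\begin{proposition}\label{prop:cayley}
Fix an odd integer $t\ge1$ and suppose that $1\le\alpha\le(2K+1-t)/(t+1)$. Then $\lD_\alpha(H_0)=\Omega(q^t)$ as $q\to\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cayley}.
\end{proof}

We let $t$ and $K$ grow in a fixed ratio. The degree of $H_0$ is then negligible compared with both its size $q^K$ and the dimension $q^t$. So the usual reduction to degree three does not affect the exponent.

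To describe that reduction, let $\lambda=\lceil\log_2m\rceil$. Replace each node $u$ of $G$ by a binary tree with $\deg(u)$ leaves, fewer than $2\deg(u)$ nodes, and depth at most $\lambda$. Replace each edge $uv$ by a path of length $\lambda^2$ between leaves of the two trees, using each leaf once. Call the result $G'$.

\begin{lemma}\label{lem:degree}
The graph $G'$ is subcubic, has $O(m\log^2m)$ nodes, and satisfies $\lD_\alpha(G')\ge\lD_{\alpha(1+2/\lambda)}(G)$.
\end{lemma}
\begin{proof}
The first two claims are immediate. The distance between the roots of the trees of $u$ and $v$ lies between $\lambda^2d(u,v)$ and $(\lambda^2+2\lambda)d(u,v)$. Restrict an embedding of $G'$ to the roots and divide it by $\lambda^2+2\lambda$.
\end{proof}

The plateaus come from a different source, namely random double covers of very unbalanced bipartite graphs. A similar random splitting of the lines of an incidence structure is used in Ramsey theory \citep{DR11}.

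\begin{proposition}\label{prop:lift}
Fix an integer $g\ge2$ and a real $\alpha\in[1,g)$. Suppose that a bipartite graph of girth at least $2g$ has $N$ right nodes and $M$ left nodes, and that every left node has degree $s\ge\log_2(4M)$. Then some graph $G$ with $O(sM+N)$ edges has $\lD_\alpha(G)=\Omega(M/N)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lift}.
\end{proof}

The proofs of Theorems~\ref{thm:lower}--\ref{thm:plateau} are in Appendices~\ref{app:lower}--\ref{app:plateau}.

\section{Conclusion}

For sparse graphs, the baseline $n^{2/(\alpha+1)}$ is the true worst-case $\ell_\infty$ dimension at every integer distortion, and at every real distortion under uniform growth. Estimates from above follow a different law, with a strictly smaller exponent at every $\alpha\ge2$. None of these conclusions depends on an unproved conjecture.

\medskip
\noindent\textbf{Limitations and Future Work.}
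We do not determine the exponent of $\lD_\alpha(n)$ at non-integer distortions outside $(1,2)\cup(3,4)$. There it is only confined by Theorems~\ref{thm:mat} and~\ref{thm:lower}. By Proposition~\ref{prop:lift}, a plateau on $[2k-1,2k)$ would follow from bipartite graphs of girth $4k$ with $N=M^{1-1/k+o(1)}$ and left degree $\lceil\log_2(4M)\rceil$. We do not know such graphs for $k\ge3$. Our results also leave $\uD_\alpha(n)$ undetermined for $1<\alpha<2$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

For (i), let $p_j=\sum_{x\in Y}x^j$. If $\sum_{x\in Y}\phi(x)=0$, then $p_j=0$ for all odd $j<2K$. Since $p_{2j}=p_j^2$, it follows that $p_j=0$ for $1\le j\le2K$. This contradicts the invertibility of the Vandermonde matrix $(x^j)_{1\le j\le|Y|,\,x\in Y}$.

For (ii), we use Weil's bound \citep[Theorem~5.38]{LN97}: if $P\in\F_q[x]$ has odd degree $r$, then
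\[
\Big|\sum_{x\in\F_q}(-1)^{\Tr P(x)}\Big|\le(r-1)\sqrt q.
\]
On nonzero $x$, the indicator of $X_i$ is $\frac12\big(1+(-1)^{i+\Tr(x^{2K+1})}\big)$. Hence $|X_i|\ge q/2-K\sqrt q-1\ge q/3$. As $\phi$ is injective, $|X_i|$ is the degree of $H_i$.

The nontrivial eigenvalues are $|X_i|^{-1}\sum_{x\in X_i}(-1)^{\Tr P_a(x)}$, where $a\in\Gamma\setminus\{0\}$ and $P_a(x)=\sum_{j=1}^Ka_jx^{2j-1}$. Both $P_a$ and $P_a+x^{2K+1}$ have odd degree at most $2K+1$. Inserting the indicator of $X_i$ bounds the absolute value of each eigenvalue by $3(2K\sqrt q+1)/q\le\sigma$. \qed

\subsection{Proof of Proposition~\ref{prop:cayley}}\label{app:cayley}

Let $T_i$ be the random walk operator of $H_i$, and take inner products with respect to the uniform probability on $\Gamma$. For sets $A,B$ of densities $a,b$, splitting off the constant parts of their indicators gives
\begin{equation}\label{eq:mix}
\big|\langle\mathbf 1_A,T_i^r\mathbf 1_B\rangle-ab\big|\le\sigma^r\sqrt{ab}\qquad(r\ge1).
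\end{equation}
For large $q$ we have $\sigma^{2K+1}<q^{-K}$. Applying \eqref{eq:mix} to singletons shows that $H_0$ is connected, with diameter at most $2K+1$. Let $d$ be its metric.

Choose $u\in\Gamma$ and $y_1,\dots,y_t\in X_1$ independently and uniformly, and put $v=u+\phi(y_1)+\dots+\phi(y_t)$. We claim that always
\begin{equation}\label{eq:far}
d(u,v)\ge2K+1-t.
\end{equation}
Indeed, a path of length $r$ from $u$ to $v$ gives $x_1,\dots,x_r\in X_0$ with $\sum_j\phi(x_j)+\sum_j\phi(y_j)=0$. Cancel equal terms in pairs. Since $t$ is odd and $X_0\cap X_1=\varnothing$, some term survives. Lemma~\ref{lem:code}(i) then forces $r+t\ge2K+1$.

Next, let $f:\Gamma\to\R$ be $1$-Lipschitz. For an integer $j$, consider $A=\{f\le j\}$ and $B=\{f>j+t\}$. No walk of length $t$ in $H_0$ joins these sets, so \eqref{eq:mix} with $i=0$ gives $\sqrt{ab}\le\sigma^t$. Then \eqref{eq:mix} with $i=1$ gives
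\[
\PR(u\in A,\ v\in B)\le ab+\sigma^t\sqrt{ab}\le2\sigma^{2t}.
\]
If $f(v)-f(u)\ge t+1$, this event occurs for $j=\lceil f(u)\rceil$. By the diameter bound, $\lceil f\rceil$ takes at most $2K+2$ values. The law of $(u,v)$ is symmetric, so
\begin{equation}\label{eq:rare}
\PR\big(|f(u)-f(v)|\ge t+1\big)\le8(K+1)\sigma^{2t}.
\end{equation}

In an embedding of distortion $\alpha$, every coordinate is $1$-Lipschitz. By \eqref{eq:far}, some coordinate always separates $u$ and $v$ by at least $(2K+1-t)/\alpha\ge t+1$. Summing \eqref{eq:rare} over the $D$ coordinates gives $1\le8(K+1)(9K)^{2t}q^{-t}D$. \qed

\subsection{Proof of Proposition~\ref{prop:lift}}\label{app:lift}

Replace every node $x$ of the bipartite graph by two copies $x^+,x^-$. Replace every edge, independently and uniformly, by one of the two perfect matchings between the copies of its ends.

Let $F$ be a set of copies of right nodes. Say that $F$ \emph{splits} a left node $e$ if it contains all neighbors of one copy of $e$ and no neighbor of the other. For fixed $F$, this has probability at most $2^{1-s}\le1/(2M)$, independently over $e$. So $F$ splits more than $2N$ left nodes with probability at most
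\[
\binom{M}{2N+1}(2M)^{-(2N+1)}\le2^{-(2N+1)}.
\]
There are $2^{2N}$ sets $F$. We can therefore fix the matchings so that every $F$ splits at most $2N$ left nodes.

Form $G$ by adding a node $o$ and joining it to each copy by a separate path of length $g$. Then $G$ is connected and has $O(sM+N)$ edges. For every left node $e$ we have $d(e^+,e^-)\ge2g$. This is clear for paths through $o$. Any other path projects to a non-backtracking walk of positive length from $e$ to itself, and such a walk contains a cycle.

Take an embedding of distortion $\alpha$ and dimension $D$, translated so that $\bx_o=0$. All coordinates take values in $[-g,g]$. Put $\eta=2g/\alpha-2>0$. For each left node $e$, there are a coordinate $f$ and an ordering $e',e''$ of its copies with $f(e'')-f(e')\ge2+\eta$. Choose $\tau\in\eta\mathbb Z\cap[-g,g]$ with
\[
f(e')+1\le\tau<f(e'')-1.
\]
Since $f$ is $1$-Lipschitz, the set of right copies with $f>\tau$ splits $e$. Counting the choices of $f$ and $\tau$ gives $M\le2N(2g/\eta+1)D$. \qed

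\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{Part (a).}
The maxima defining $h_i$ exist because the balls are open. Algorithm~\ref{alg} uses $O(\log n)$ scales and appends $(k+J)R$ coordinates for each, which gives the stated dimension. All coordinates are $1$-Lipschitz.

Let $\alpha=2k+1-1/J$, fix $u\ne v$, and put $t=d(u,v)/\alpha$ and $\epsilon=t/(2J)$. By a union bound over pairs, it suffices to show that some coordinate separates $u$ and $v$ by at least $t$ with probability at least $1-n^{-3}$. We work at a scale $b$ with $\epsilon\le b\le(1+\frac1{2J})\epsilon$. For $0\le j\le k$, put
\[
r_j=(2J-1)\epsilon+jt,\qquad M_j=Q^{J+j(J+1)}.
\]
Then $M_k=m$, and
\begin{equation}\label{eq:radii}
d(u,v)=\big(2J(2k+1)-2\big)\epsilon=r_{k-1}+r_k\ge(6J-2)\epsilon.
\end{equation}
Each node $w$ contributes at most $\vol(N^\circ_{h_0(w)}(w))\le Q$ to $\sum_yc(y)$. Hence $\mu(V)\le2m+n\le4M_k$.

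\smallskip
\noindent\emph{Case 1: $\mu(N_{r_0}(u))>M_0$ or $\mu(N_{r_0}(v))>M_0$.}
Let $j\in\{1,\dots,k\}$ be the largest index for which one endpoint, say $u$, has $\mu(N_{r_{j-1}}(u))>M_{j-1}$. Put $A=N_{r_{j-1}}(u)$ and $B=N^\circ_{r_j}(v)$. These sets are disjoint by \eqref{eq:radii}. We have $\mu(B)\le4M_j$, by the maximality of $j$ if $j<k$ and by the bound on $\mu(V)$ if $j=k$. So Lemma~\ref{lem:sample} applies to step (I) with $\theta=Q^{J+1}$. A sample $S$ that meets $A$ and misses $B$ satisfies $d(v,S)-d(u,S)\ge r_j-r_{j-1}=t$.

\smallskip
\noindent\emph{Case 2: $\mu(N_{r_0}(u))\le Q^J$ and $\mu(N_{r_0}(v))\le Q^J$.}
Since $\deg\le\mu$, we have $h_{J-1}(u)\ge\epsilon$. Let $i$ be the smallest index with $h_i(u)\ge\epsilon$, and define the set of competitors
\[
W=\{w:d(v,w)-h_i(w)<r_0\}.
\]
If $u\in S$ and $S\cap W=\varnothing$, then $f_{S,h_i}(v)-f_{S,h_i}(u)\ge r_0+\epsilon=t$. It remains to produce such a set $S$.

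We use two facts about a node $w\in W$. First,
\begin{equation}\label{eq:near}
d(v,w)<r_0+b\le2Jb.
\end{equation}
Second,
\begin{equation}\label{eq:edge}
w\in N_{r_0}(v),\quad\text{or some edge joins }N_{r_0}(v)\text{ to }N^\circ_{h_i(w)}(w).
\end{equation}
To see \eqref{eq:edge}, suppose that $d(v,w)>r_0$. Let $x$ be the first node outside $N_{r_0}(v)$ on a shortest path from $v$ to $w$. Then $d(x,w)<d(v,w)-r_0<h_i(w)$.

Suppose that $i=0$. By \eqref{eq:edge},
\[
|W|\le\sum_{y\in N_{r_0}(v)}\big(1+c(y)\big)\le Q\,\mu(N_{r_0}(v))\le Q^{J+1}.
\]
Moreover $u\notin W$, by \eqref{eq:radii}, \eqref{eq:near} and $2Jb\le(2J+1)\epsilon<(6J-2)\epsilon$. Lemma~\ref{lem:sample} applies to step (II) with $A=\{u\}$, $B=W$ and $\theta=Q^{J+1}$, and gives the required set.

Suppose now that $i\ge1$. Write $C(w)=N_{(2i-1)h_i(w)}(w)$ and $W^+=\{w\in W:h_i(w)>0\}$, and put
\[
A=C(u),\qquad B=\bigcup_{w\in W^+}C(w).
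\]
If the sample $Z$ in step (III) meets $A$ and misses $B$, then $u\in S$ and $S\cap W=\varnothing$. We check the hypotheses of Lemma~\ref{lem:sample}, again with $\theta=Q^{J+1}$.

Since $h_{i-1}(u)<\epsilon\le b$, we have $\vol(A)\ge\vol(N^\circ_{(2i-1)\epsilon}(u))>Q^i$.

To bound $\vol(B)$, use \eqref{eq:edge} to assign to each $w\in W^+$ a node $x$ that satisfies $d(x,w)<h_i(w)$ and lies in or next to $N_{r_0}(v)$. There are at most $2\vol(N_{r_0}(v))\le2Q^J$ possible nodes $x$. Among the nodes assigned to a given $x$, let $w^*$ have the largest value of $h_i$. If $w$ is assigned to $x$ and $z\in C(w)$, then
\[
d(z,w^*)\le d(z,w)+d(w,x)+d(x,w^*)<(2i+1)h_i(w^*).
\]
So these sets $C(w)$ all lie in one ball of volume at most $Q^{i+1}$. It follows that $\vol(B)\le2Q^{J+i+1}$.

Finally, if $A$ met $B$, then \eqref{eq:near} and $i\le J-1$ would give
\[
d(u,v)<2(2i-1)b+2Jb\le(6J-6)b<(6J-3)\epsilon,
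\]
contrary to \eqref{eq:radii}. This proves (a).

\medskip
\noindent\textbf{Part (b).}
Fix a large $K$, and let $t$ be the largest odd integer with $(t+1)(\alpha+1)<2K+2$. Then
\begin{equation}\label{eq:choice}
\alpha<\frac{2K+1-t}{t+1},\qquad \frac{t}{K+1}\ge\frac2{\alpha+1}-\frac3{K+1}.
\end{equation}
The graph $H_0$ has at most $q^{K+1}$ edges, so the subcubic graph $H_0'$ has $O(q^{K+1}\log^2q)$ nodes. The first inequality in \eqref{eq:choice} is strict. Hence Lemma~\ref{lem:degree} and Proposition~\ref{prop:cayley} give $\lD_\alpha(H_0')=\Omega(q^t)$.

Given $n$, we can choose a power of two $q=n^{1/(K+1)-o(1)}$ for which $H_0'$ has at most $n$ nodes. Therefore
\[
\liminf_{n\to\infty}\frac{\log\lD_\alpha(n)}{\log n}\ge\frac2{\alpha+1}-\frac3{K+1}.
\]
Letting $K\to\infty$ proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\noindent\textbf{Construction.}
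Let $Q=m^{1/(k+1)}$. For $A\subseteq V$, put $C_A(u)=\{x:d(x,u)<d(x,A)\}$. We first find a set $A_1$ of size $O((m/Q)\log n)$ with $\vol(C_{A_1}(u))\le Q$ for all $u$. This is a volume-weighted form of the argument of \citet{TZ01}.

Start with $A=\varnothing$, and let $W$ be the set of nodes $u$ with $\vol(C_A(u))>Q$. Add to $A$ a total of $s=\lceil4m/Q\rceil$ independent uniform elements of $W$. For a fixed node $x$, the expected number of elements of $W$ that are strictly closer to $x$ than all the new landmarks is at most
\[
\sum_{j=1}^{|W|}\Big(1-\frac j{|W|}\Big)^s\le\frac{|W|}s.
\]
So the new value of $\sum_{u\in W}\vol(C_A(u))$ has expectation at most $2m|W|/s\le Q|W|/2$. The sets $C_A(u)$ only shrink as $A$ grows, and hence some outcome reduces $|W|$ by at least half. After $O(\log n)$ repetitions $W$ is empty, and we take $A_1=A$.

For $1\le i<k$, form $A_{i+1}$ by keeping each node of $A_i$ independently with probability $1/Q$. Put $A_{k+1}=\varnothing$ and
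\[
B_i(u)=\{z\in A_i:d(u,z)<d(u,A_{i+1})\}\qquad(1\le i\le k).
\]
For $i<k$, the event $|B_i(u)|\ge3Q\log n$ requires that the $\lceil3Q\log n\rceil$ nodes of $A_i$ nearest to $u$ are all discarded. This has probability at most $n^{-3}$. Also, $B_k(u)=A_k$ has expected size $|A_1|/Q^{k-1}=O(Q\log n)$. We can therefore fix an outcome in which every $B_i(u)$ has size $O(Q\log n)$.

Let $L(u)$ consist of $C_{A_1}(u)$, all neighbors of nodes in $C_{A_1}(u)$, all the sets $B_i(u)$, and a nearest node to $u$ in each nonempty $A_i$. Then $|L(u)|=O(Q\log n)$.

\medskip
\noindent\textbf{Distortion.}
Let $\ell=d(u,v)\ge1$. Choose consecutive nodes $x,y$ on a shortest path from $u$ to $v$ with $d(u,x)\le\ell/2$ and $d(y,v)\le\ell/2$. If $x\in C_{A_1}(u)$ and $y\in C_{A_1}(v)$, then $y$ lies in both lists and $\bar d(u,v)=\ell$.

Otherwise we may assume by symmetry that $x\notin C_{A_1}(u)$. Then some $z\in A_1$ has $d(x,z)\le d(x,u)$, and so
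\[
d(u,z)\le2d(u,x)\le\ell,\qquad d(v,z)\le d(v,x)+d(x,u)=\ell.
\]
If $z\in B_1(u)\cap B_1(v)$, which always holds when $k=1$, then $\bar d(u,v)\le2\ell$. If not, one endpoint is within distance $\ell$ of $A_2$.

Now suppose that $2\le i\le k$ and that one endpoint is within distance $(i-1)\ell$ of $A_i$. Let $z$ be the nearest node of $A_i$ in its list. The other endpoint, call it $w$, has $d(w,z)\le i\ell$. If $z\in B_i(w)$, then $\bar d(u,v)\le(2i-1)\ell$. Otherwise $d(w,A_{i+1})\le i\ell$, and we pass to $i+1$. The first alternative always holds for $i=k$. Hence the distortion is at most $\max\{2,2k-1\}\le\alpha$.

\medskip
\noindent\textbf{Optimality.}
Apply Lemma~\ref{lem:code} with $K=k$. Let $G$ be the bipartite graph on $\Gamma\times\{0,1\}$ that joins $(a,0)$ to $(a+\phi(x),1)$ for each $x\in X_0$. By part (ii), $H_0$ is connected and not bipartite, so $G$ is connected. It is regular of degree $\Delta\in[q/3,q]$ and has $m=q^k\Delta$ edges.

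Say that a node $z$ \emph{covers} an edge $uv$ if $d(z,u)+d(z,v)\le2k$. We claim that $z$ covers at most $k|C|$ edges inside any set $C$ of nodes. Since $G$ is bipartite, the ends of a covered edge are at distances $j-1$ and $j$ from $z$, for some $j\le k$. So it is the last edge of a shortest path from $z$ to its farther end $v$. A shortest path uses distinct generators, because two equal ones could be deleted. By Lemma~\ref{lem:code}(i), all shortest paths from $z$ to $v$ use the same set of $j$ generators. Hence at most $k$ covered edges have farther end $v$, which proves the claim.

Now take lists of distortion $\alpha$ on the subcubic graph $G'$. For each node $u$ of $G$, let $u^*$ be a leaf of its tree with a shortest list. A node in the tree of $u$ has the \emph{anchor} $u$, and an interior node of the path replacing an edge has the two ends of that edge as anchors. Let $L^*(u)$ be the set of anchors of the nodes in $L(u^*)$.

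For an edge $uv$ of $G$, the distance from $u^*$ to $v^*$ is at most $\lambda^2+4\lambda$. Since $\alpha<2k+1$, for large $q$ these leaves are joined by a walk of length less than $(2k+1)\lambda^2$ through some $z'\in L(u^*)\cap L(v^*)$. This walk crosses from one tree to another at most $2k$ times, and it visits the tree of an anchor $z$ of $z'$. So $z\in L^*(u)\cap L^*(v)$ covers $uv$. Applying the claim to the sets $C=\{u:z\in L^*(u)\}$ and summing over $z$ gives
\[
m\le k\sum_u|L^*(u)|\le2k\sum_u|L(u^*)|.
\]
Each tree has $\Delta$ leaves, so the lists of $G'$ have total size at least $\Delta m/(2k)$. Their average size is thus $\Omega(q/\log^2q)$. Finally, $G'$ has at most $n$ nodes for a suitable power of two $q=\Theta\big((n/\log^2n)^{1/(k+1)}\big)$, which gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

For integers $r\ge0$, let $\beta(r)=\max_u|N_r(u)|$. Then $\beta(r+r')\le\beta(r)\beta(r')$ and $\beta(1)=\Delta+1$. Fix $u\ne v$ and put
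\[
\ell=d(u,v),\qquad t=\lceil\ell/\alpha\rceil-1,\qquad \delta=\Big\lceil\frac{\ell-t}2\Big\rceil,\qquad \kappa=\min_{0\le r<\delta}\frac{\beta(r+t)}{\beta(r)}.
\]
Since $\ell>\alpha t$, we have $\delta\ge1$ and $t/(t+\delta)\le2/(\alpha+1)$. Rearranging a product gives
\[
\kappa^\delta\le\prod_{r=0}^{\delta-1}\frac{\beta(r+t)}{\beta(r)}=\prod_{r=0}^{t-1}\frac{\beta(r+\delta)}{\beta(r)}\le\beta(\delta)^t.
\]
Taking $r=\delta-1$ in the definition of $\kappa$ gives $\beta(\delta-1)\le n/\kappa$, and so $\beta(\delta)\le(\Delta+1)n/\kappa$. Together these inequalities yield
\[
\kappa\le\big((\Delta+1)n\big)^{t/(t+\delta)}\le\big((\Delta+1)n\big)^{2/(\alpha+1)}.
\]

Let $r$ attain the minimum, and put $A=N_r(u)$ and $B=N_{r+t}(v)$. These sets are disjoint because $2r+t<\ell$. Also $|B|\le\Lambda\kappa|A|\le\theta|A|$, where $\theta=\Lambda((\Delta+1)n)^{2/(\alpha+1)}$. A landmark set that meets $A$ and misses $B$ separates $u$ and $v$ by at least $t+1\ge\ell/\alpha$.

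For each integer $j$ with $0\le j\le\log_2n$, take $\lceil400\,\theta\log n\rceil$ samples of constant intensity $2^{-j}$. Lemma~\ref{lem:sample} applies for the $j$ with $2^j\le|B|<2^{j+1}$. A union bound over pairs proves the first assertion.

For the converse, $H_0$ is a Cayley graph with $n=q^K$ nodes and degree at most $n^{1/K}$. With $t$ as in \eqref{eq:choice}, Proposition~\ref{prop:cayley} gives $\lD_\alpha(H_0)=\Omega(n^{t/K})$. Let $K\to\infty$, taking $q$ sufficiently large for each $K$. \qed

\subsection{Proof of Theorem~\ref{thm:plateau}}\label{app:plateau}

The upper estimates on $\lD_\alpha(n)$ are Theorem~\ref{thm:mat} with $k=1$ and $k=2$. For the lower estimates, we apply Proposition~\ref{prop:lift} at a fixed distortion strictly between $\alpha$ and $g$, and then Lemma~\ref{lem:degree}.

For $g=2$, take the complete bipartite graph with $M$ left nodes and $N=s=\lceil\log_2(4M)\rceil$ right nodes. This gives a subcubic graph with $M^{1+o(1)}$ nodes that needs dimension $\Omega(M/\log M)$.

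For $g=4$, we use the construction of \citet{RS78} with the spheres of \citet{Behrend46}. Fix an integer $p\ge3$, let $L\to\infty$, and write $[L]=\{1,\dots,L\}$. By the pigeonhole principle, some set $X\subseteq[L]^p$ with $|X|\ge L^{p-2}/p$ lies on a Euclidean sphere centered at the origin. Put $s=\lceil\log_2(4L^{2p})\rceil$. The left nodes are the pairs $(a,x)\in[L]^p\times X$. The right nodes are the pairs $(i,z)$ with $0\le i<s$ and $z\in[sL]^p$. Join $(a,x)$ to $(i,a+ix)$ for each $i$.

Two neighbors determine a left node, so there is no $4$-cycle. In a $6$-cycle, the three right nodes would have distinct indices $i<j<l$. The directions $x,x',x''\in X$ of the three left nodes would then satisfy
\[
(j-i)x+(l-j)x'=(l-i)x''.
\]
Strict convexity of the Euclidean ball forces $x=x'=x''$. But left nodes with the same direction and a common neighbor are equal. Hence the girth is at least $8$.

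Here $L^{2p-2}/p\le M\le L^{2p}$ and $N=s^{p+1}L^p$. We obtain a subcubic graph with at most $L^{2p+o(1)}$ nodes that needs dimension $L^{p-2-o(1)}$. So $\lD_\alpha(n)\ge n^{1/2-1/p-o(1)}$ for every fixed $p$, which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Abraham and Gavoille(2011)]{AG11}
I.~Abraham and C.~Gavoille. On approximate distance labels and routing schemes with affine stretch. In \emph{DISC}, 2011.

\bibitem[Agarwal et~al.(2011)]{AGH11}
R.~Agarwal, P.~B. Godfrey, and S.~Har-Peled. Approximate distance queries and compact routing in sparse graphs. In \emph{INFOCOM}, 2011.

\bibitem[Alon(1994)]{Alon94}
N.~Alon. Explicit Ramsey graphs and orthonormal labelings. \emph{Electronic Journal of Combinatorics}, 1:R12, 1994.

\bibitem[Altschuler and Tikhomirov(2025)]{AT25}
D.~J. Altschuler and K.~Tikhomirov. Metric dimension reduction modulus for superlogarithmic distortion. arXiv:2507.02785, 2025.

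\bibitem[Behrend(1946)]{Behrend46}
F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proceedings of the National Academy of Sciences}, 32:331--332, 1946.

\bibitem[Bollob\'as and Fernandez de la Vega(1982)]{BF82}
B.~Bollob\'as and W.~Fernandez de la Vega. The diameter of random regular graphs. \emph{Combinatorica}, 2:125--134, 1982.

\bibitem[Bourgain(1985)]{Bourgain85}
J.~Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel Journal of Mathematics}, 52:46--52, 1985.

\bibitem[Das Sarma et~al.(2010)]{Sarma10}
A.~Das Sarma, S.~Gollapudi, M.~Najork, and R.~Panigrahy. A sketch-based distance oracle for web-scale graphs. In \emph{WSDM}, 2010.

\bibitem[Dudek and R\"odl(2011)]{DR11}
A.~Dudek and V.~R\"odl. On $K_s$-free subgraphs in $K_{s+k}$-free graphs and vertex Folkman numbers. \emph{Combinatorica}, 31:39--53, 2011.

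\bibitem[Filtser et~al.(2020)]{FGK20}
A.~Filtser, L.-A. Gottlieb, and R.~Krauthgamer. Labelings vs.\ embeddings: On distributed representations of distances. In \emph{SODA}, 2020.

\bibitem[Kadria and Roditty(2026)]{KR26}
A.~Kadria and L.~Roditty. A tight space lower bound for pivot-based distance oracles. arXiv:2610.29624, 2026.

\bibitem[Khot and Naor(2006)]{KN06}
S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Mathematische Annalen}, 334:821--852, 2006.

\bibitem[Kopelowitz et~al.(2026)]{KKR26}
T.~Kopelowitz, A.~Korin, and L.~Roditty. Hardness results for approximate distance labeling in sparse graphs. arXiv:2611.02821, 2026.

\bibitem[Kosowski et~al.(2019)]{KUV19}
A.~Kosowski, P.~Uzna\'nski, and L.~Viennot. Hardness of exact distance queries in sparse graphs through hub labeling. In \emph{PODC}, 2019.

\bibitem[Le et~al.(2025)]{LRD25}
M.~Le, L.~Ruiz, and S.~Dhara. Landmark-based node representations for shortest path distance approximations in random graphs. arXiv:2504.08216, 2025.

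\bibitem[Le et~al.(2026)]{LRD26}
M.~Le, L.~Ruiz, and S.~Dhara. Distance-preserving embeddings in inhomogeneous random graphs. arXiv:2607.10074, 2026.

\bibitem[Lee et~al.(2005)]{LMN05}
J.~R. Lee, M.~Mendel, and A.~Naor. Metric structures in $L_1$: Dimension, snowflakes, and average distortion. \emph{European Journal of Combinatorics}, 26:1180--1190, 2005.

\bibitem[Lidl and Niederreiter(1997)]{LN97}
R.~Lidl and H.~Niederreiter. \emph{Finite Fields}. Cambridge University Press, 2nd edition, 1997.

\bibitem[Matou\v{s}ek(1996)]{Mat96}
J.~Matou\v{s}ek. On the distortion required for embedding finite metric spaces into normed spaces. \emph{Israel Journal of Mathematics}, 93:333--344, 1996.

\bibitem[Naor(2017)]{Naor17}
A.~Naor. A spectral gap precludes low-dimensional embeddings. In \emph{SoCG}, 2017.

\bibitem[P\u{a}tra\c{s}cu and Roditty(2014)]{PR14}
M.~P\u{a}tra\c{s}cu and L.~Roditty. Distance oracles beyond the Thorup--Zwick bound. \emph{SIAM Journal on Computing}, 43:300--311, 2014.

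\bibitem[P\u{a}tra\c{s}cu et~al.(2012)]{PRT12}
M.~P\u{a}tra\c{s}cu, L.~Roditty, and M.~Thorup. A new infinity of distance oracles for sparse graphs. In \emph{FOCS}, 2012.

\bibitem[Ruzsa and Szemer\'edi(1978)]{RS78}
I.~Z. Ruzsa and E.~Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976)}, volume~II, pages 939--945. North-Holland, 1978.

\bibitem[Thorup and Zwick(2001)]{TZ01}
M.~Thorup and U.~Zwick. Compact routing schemes. In \emph{SPAA}, 2001.

\bibitem[Thorup and Zwick(2005)]{TZ05}
M.~Thorup and U.~Zwick. Approximate distance oracles. \emph{Journal of the ACM}, 52:1--24, 2005.

\end{thebibliography}
\end{document}
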